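# The critical rate of the preliminary estimator in efficient estimation of conditional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $\operatorname{Cov}(\mathbb E[X|Y])$ when the joint density is bounded above and below on a cube and lies in an ellipsoid with semi-axes $o(l^{-1/4})$ in an arbitrary orthonormal basis. An efficient estimator is known when the density can be estimated in every $\mathbb L^q$, $q<\infty$, at a rate $n^{-\lambda}$ with $\lambda>1/6$. We prove that $\lambda>1/14$ is enough. For every $\lambda<1/14$, we construct a subset of such an ellipsoid on which the density can be estimated at rate $n^{-\lambda}$ in supremum norm, while no estimator of the matrix is $\sqrt n$-consistent. If the model must contain all the densities of the ellipsoid between two given bounds, our counterexample requires $\lambda<1/18$. For bases with $\mathbb L^q$-bounded projections and semi-axes $O(l^{-s})$, $s>1/4$, we find the worst-case exponent of the risk for every $\lambda>0$.

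## 1 Introduction

Let $X$ be a vector of predictors and $Y$ a real response. Sliced inverse regression (Li, 1991) looks for a few linear combinations of $X$ that carry the information about $Y$. It obtains them from the matrix

$$\operatorname{Cov}(\mathbb E[X|Y])=\mathbb E\big[\mathbb E[X|Y]\,\mathbb E[X|Y]^\top\big]-\mathbb E[X]\,\mathbb E[X]^\top .$$

Loubes, Marteau, Solís & Da Veiga (2011), following Laurent (1996) and Da Veiga & Gamboa (2013), estimate this matrix efficiently by a second order expansion. Apart from boundedness, they make two assumptions. The density belongs to a small enough ellipsoid, which controls the quadratic term. A preliminary estimator of the density converges faster than $n^{-1/6}$, which controls the remainder.

The need for an assumption of the first kind is well understood: see Bickel & Ritov (1988), Birgé & Massart (1995), Robins et al. (2009) and Bradic et al. (2019). Those lower bounds concern classes that violate it, so they do not tell us whether the second assumption is needed. On Hölder classes the question is hidden, because both assumptions ask for the same smoothness.

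Corrections of higher order were developed by Kerkyacharian & Picard (1996), Tchetgen et al. (2008), Robins et al. (2017) and Liu et al. (2017). They rely on pointwise properties of the basis, which a general ellipsoid does not provide. In another direction, Balakrishnan et al. (2023) show that first order corrections are optimal when only the $\mathbb L^2$ accuracy of a preliminary estimator is known. Bonvini et al. (2024) add a smoothness condition to that model, while Gu (2026) and Hu & Simchi-Levi (2026) separate approximation error from stochastic error. To our knowledge, the critical preliminary rate inside a general ellipsoid has not been determined.

We show that this rate is $n^{-1/14}$ when the model may be any subset of the ellipsoid. Above the exponent $1/14$, an expansion of order four is efficient for every basis. Below it, every estimator may fail to be $\sqrt n$-consistent, even for the Haar basis and at a fixed density. The difficult densities have oscillations of height about $n^{-1/14}$ on about $n^{6/7}$ cells, whose total length is only about $n^{-2/7}$.

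Several tools are borrowed. The hyperbolic truncation of a product of two series comes from Tchetgen et al. (2008) and Robins et al. (2017). Priors with matching moments are used as in Lepski et al. (1999), and the sample size $k^{1-1/r}$ needed to detect an $r$-th moment on $k$ cells appears in Acharya et al. (2017). The approximation of a mixture by a random code is due to Wyner (1975) and Han & Verdú (1993). Mixtures over finite codes also occur in Hu & Simchi-Levi (2026).

Section 2 gives the expansion of the functional, and Section 3 contains the assumptions and the results. The estimators are built in Section 4. Section 5 contains the proofs, which rest on four lemmas collected in Section 6.

## 2 Methodology

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,Y)$, which has a density $f$ on $[0,1]^d\times[0,1]$. The mean of $X$ causes no difficulty, so we fix one entry of $\mathbb E[\mathbb E[X|Y]\mathbb E[X|Y]^\top]$. We call $x_1,x_2$ the two coordinates involved. They coincide for a diagonal entry. Put

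$$g(y)=\int f(x,y)\,dx,\qquad m_a(y)=\frac{\int x_af(x,y)\,dx}{g(y)},\quad a=1,2.$$

The entry and its uncentered influence function are

$$T(f)=\int m_1m_2\,g\,dy,\qquad H(f,z)=x_1m_2(y)+x_2m_1(y)-m_1(y)m_2(y).$$

Let $\bar f$ be another density, with corresponding functions $\bar g,\bar m_a$. Set

$$h=f-\bar f,\qquad \chi_0=1,\qquad \chi_a=x_a-\bar m_a(y)\quad(a=1,2),\qquad u_a(y)=\int\chi_ah\,dx .$$

Note that $|\chi_a|\le1$.

**Proposition 1 (Expansion of $T$).** *Suppose that $g,\bar g\ge\alpha>0$. For every $R\ge2$,*

$$T(f)=\int H(\bar f,z)f(z)\,dz+\sum_{r=2}^RU_r+\Gamma_R,\tag{1}$$

*where*

$$U_r=\int w_r\,u_1u_2u_0^{r-2}\,dy,\qquad w_r=(-1)^r\bar g^{1-r},\qquad |\Gamma_R|\le\alpha^{-R}\int|u_1u_2|\,|u_0|^{R-1}dy .$$

The condition $\lambda>1/6$ comes from neglecting $\Gamma_2$. We ask how much can be gained by estimating the following terms.

## 3 Main Results

### 3.1 Hypothesis and Assumptions

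Let $(p_l)_{l\ge1}$ be an orthonormal basis of $\mathbb L^2(dx\,dy)$, and let $S_k$ be the projection onto its first $k$ elements. Given $c_1\ge c_2\ge\dots>0$, let

$$\mathcal E=\Big\{\sum_le_lp_l:\ \sum_l(e_l/c_l)^2\le1\Big\}.$$

A *model* is a set $\mathcal F\subset\mathcal E$ of densities. It does not depend on $n$.

**Assumption 1.** $c_l=o(l^{-1/4})$.

**Assumption 2.** There are $\alpha,\beta>0$ such that $f\le\beta$ and $g\ge\alpha$ for all $f\in\mathcal F$.

**Assumption 3 (with exponent $\lambda>0$).** There are estimators $\hat f_n$, based on $n$ observations, such that

$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_n-f\|_q^l\le C(q,l)\,n^{-l\lambda}\qquad\text{for all }2\le q<\infty,\ l\ge1,\ n\ge1 .$$

Loubes et al. (2011) ask for sets $M_n$ with $|M_n|=o(n)$ and $\sup_{l\notin M_n}c_l^2\asymp\sqrt{|M_n|}/n$. This implies Assumption 1. Their bounds on $f$ imply Assumption 2 when the support is the whole cube.

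Our counterexamples satisfy these stronger conditions. They use product bases, densities between $1/2$ and $3/2$, and $c_l\asymp l^{-s}$ with $s>1/4$, so that one may take $M_n=\{l\le n^{2/(4s+1)}\}$.

In that paper, Assumption 3 is stated uniformly over the ellipsoid and illustrated by a Nikol'skii class. Allowing any model $\mathcal F$ covers both situations. Proposition 2 treats the first one separately.

### 3.2 Efficient Estimation of $T(f)$

We call $\hat T_n$ *efficient on* $\mathcal F$ if

$$\sup_{f\in\mathcal F}\ n\,\mathbb E_f\Big[\hat T_n-\frac1n\sum_{t=1}^nH(f,Z_t)\Big]^2\longrightarrow0.\tag{2}$$

Since $\mathbb E_fH(f,Z)=T(f)$, this gives

$$\sqrt n\,(\hat T_n-T(f))\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2(f)),\qquad n\,\mathbb E_f[\hat T_n-T(f)]^2\to\sigma^2(f).$$

Here $\sigma^2(f)=\operatorname{Var}_fH(f,Z)$ is the Cramér–Rao bound of Loubes et al. (2011, Theorem 2). If (2) holds for each entry, the multivariate central limit theorem gives the asymptotic normality of the whole matrix.

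**Theorem 1.** *Let Assumptions 1–3 hold with $\lambda>1/14$. Then, whatever the basis, there is an estimator that is efficient on $\mathcal F$.*

The estimator uses $\mathcal E,\alpha,\beta,\lambda$ and $\hat f_n$. We make no claim about its computational cost.

### 3.3 Lower Bounds

For $s>1/4$, $\lambda>0$ and an integer $r\ge3$, define

$$\zeta_r=\frac{2sr}{(2s+1)r-1},\qquad \rho_r=(r-2)\lambda+\zeta_r .$$

In the examples, $d=2$ and $x=(x_1,x_2)$.

**Theorem 2.** *Suppose that $\rho_r\le1/2$. There are an ordering of the tensor Haar basis, an ellipsoid with $c_l=Cl^{-s}$ and a model $\mathcal F$ with the following properties.*

1. *Every $f\in\mathcal F$ satisfies $1/2\le f\le3/2$ and $\mathbb E_fX=(1/2,1/2)$.*
2. *Assumption 3 holds with exponent $\lambda$, even for $q=\infty$.*
3. *There is $c>0$ such that, for every sequence of estimators $\hat T_n$, the probabilities*
$$\pi_n(f)=\mathbb P_f\big(|\hat T_n-T(f)|\ge c\,n^{-\rho_r}(\log n)^{-2}\big)$$
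*satisfy*
$$\liminf_n\sup_{f\in\mathcal F}\pi_n(f)\ge\tfrac12,\qquad \sup_{f\in\mathcal F}\limsup_n\pi_n(f)\ge\tfrac12 .$$

Since $\mathbb E_fX$ is constant, the bound also applies to the corresponding entry of $\operatorname{Cov}(\mathbb E[X|Y])$. As $s\downarrow1/4$, we have $\rho_3\to\lambda+3/7$. Hence the exponent in Theorem 1 is sharp.

**Corollary 1.** *For every $0<\lambda<1/14$, there is a model satisfying Assumptions 1–3 with the following property. For any sequence of estimators, there is a fixed $f\in\mathcal F$ under which $\sqrt n(\hat T_n-T(f))$ is not tight.*

The other exponents in Theorem 2 are attained under the stability condition

$$\sup_k\|S_k\|_{\mathbb L^q\to\mathbb L^q}<\infty\qquad\text{for every }2\le q<\infty.\tag{3}$$

The tensor Haar basis is unconditional in these spaces, so it satisfies (3) in any order.

**Theorem 3.** *Suppose that $c_l=O(l^{-s})$ with $s>1/4$, and that (3) and Assumptions 2 and 3 hold. Let $\rho=\min_{r\ge3}\rho_r$. If $\rho>1/2$, there is an estimator that is efficient on $\mathcal F$. If $\rho\le1/2$, then for every $\varepsilon>0$ there is an estimator such that*

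$$\sup_{f\in\mathcal F}\mathbb E_f[\hat T_n-T(f)]^2=O(n^{-2\rho+\varepsilon}).$$

Thus, among the models covered by Theorem 3, the worst-case exponent of the root mean squared error is $\min(\rho,1/2)$. For $1/4<s<1/2$, the critical preliminary exponent is

$$\lambda^*(s)=\max_{r\ge3}\frac{(1-2s)r-1}{2(r-2)\big((2s+1)r-1\big)}>0 .$$

The maximizing order exceeds $1/(1-2s)$, so infinitely many orders occur as $s\uparrow1/2$.

The model of Theorem 2 is a nonconvex subset of the ellipsoid. For full ellipsoids we prove a weaker bound.

**Proposition 2.** *For every $0<\lambda<1/18$, the model in Corollary 1 can be taken to be the set of all densities $f$ of an ellipsoid such that $1/2\le f\le3/2$.*

For full ellipsoids, the critical exponent therefore lies in $[1/18,1/14]$. We do not determine it, and we do not treat the endpoint $\lambda=1/14$ of Theorem 1.

**Remark.** A later version of the paper of Loubes et al. (Da Veiga, Loubes & Solís, arXiv:1110.3238) assumes only that $\mathbb E_f\|\hat f_n-f\|_3^6\le Cn^{-6\lambda}$ with $\lambda>1/6$. Under that weaker assumption, $1/6$ cannot be lowered over general models. Indeed, for $r=3$, the proof of Theorem 2 gives $\mathbb E_f\|\hat f_n-f\|_3^6\le Cn^{-2\rho_3}$, and $\rho_3<1/2$ can be arbitrarily close to $1/2$.

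## 4 Estimation of polynomial functionals

In this section, Assumptions 1–3 hold and $c_l=O(l^{-s})$ for some $s\ge1/4$. Fix $R\ge3$, a small $\eta>0$ and an integer $q\ge(2R+2)/\eta$. We write $a\preceq b$ if $a\le Cn^{C'\eta}b$ uniformly on $\mathcal F$, where $C'$ depends only on $R$. Powers of $\log n$ are absorbed by this notation.

By Assumption 1, there are integers $\mu=\mu_n=o(n)$ with $c_\mu^2=o(n^{-1/2})$. Put

$$\delta=n^{-\lambda},\qquad k_0=\lceil n^{1/(2s+1)}\rceil,\qquad N=\big\lceil n\max\{1/\log n,\ (\mu/n)^{1/4}\}\big\rceil .$$

Then $N=o(n)$ and $\mu/N^2=o(1/n)$. Let $\mathcal K$ be a set of $O(\log n)$ positive integers containing $k_0$, to be specified in each proof. Define

$$\kappa_k=\sum_{l\le k}p_l^2,\qquad K_k(y)=\int\kappa_k(x,y)\,dx,\qquad \Lambda_kh=\frac{S_kh}{\sqrt{\kappa_k}},$$

with $0/0=0$. We have $\int K_k=k$ and $|\Lambda_kh|\le\|h\|_2$.

**The point of expansion.** For a general basis, a small $h$ can have projections with large peaks. We therefore expand around a modified preliminary estimator. Using $O(n/\log n)$ observations, Lemma 1 produces a density $\bar f\in\mathcal E$, obeying the bounds of Assumption 2, such that with probability $1-o(1/n)$

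$$\|h\|_2\le n^\eta k_0^{-s},\qquad \|h\|_q\le n^\eta\delta,\qquad \max_{k\in\mathcal K}\|\Lambda_kh\|_q\le n^{\eta-1/2}.\tag{4}$$

We work conditionally on these observations and assume (4). The rest of the sample is split into $R$ subsamples of size $N$ and one of size $n'=n(1-o(1))$.

**Linear factors.** Let $u_a^k=\int\chi_aS_kh\,dx$. Since $h\in2\mathcal E$,

$$\|u_a\|_2,\ \|u_a^k\|_2\le\|h\|_2\preceq k_0^{-s},\qquad\|u_a-u_a^k\|_2\le2c_k.\tag{5}$$

Given a subsample with empirical measure $P_N$, define a signed measure $\hat\nu_a$ on $[0,1]$ and a function $\hat u_a^k$ by

$$\int\varphi\,d\hat\nu_a=P_N(\varphi\chi_a)-\int\varphi\chi_a\bar f,\qquad 
\hat u_a^k=\sum_{l\le k}\Big(P_Np_l-\int p_l\bar f\Big)\int\chi_ap_l\,dx .$$

Their means are $u_a\,dy$ and $u_a^k$. Up to a constant, $\int\varphi\hat u_a^k$ equals $P_NS_k(\varphi\chi_a)$. Since $f\le\beta$, we obtain

$$\operatorname{Var}\int\varphi\,d\hat\nu_a\le\frac\beta N\|\varphi\|_2^2,\qquad
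\operatorname{Var}\int\varphi\hat u_a^k\le\frac\beta N\|\varphi\|_2^2,\qquad
\operatorname{Var}\hat u_a^k(y)\le\frac{\beta K_k(y)}N.\tag{6}$$

The second bound also holds for $\hat u_a^k-\hat u_a^{k'}$, $k'<k$, because $S_k-S_{k'}$ is a projection.

Let $B$ be the set of $y$ at which $\|h(\cdot,y)\|_q>n^{2\eta}\delta$, or $\|\Lambda_kh(\cdot,y)\|_q>n^{2\eta-1/2}$ for some $k\in\mathcal K$. By (4) and Markov's inequality, $|B|=O(n^{-2R-2}\log n)$. The Cauchy–Schwarz inequality gives $(u_a^k)^2\le K_k\int(\Lambda_kh)^2dx$. Hence, for $y\notin B$ and $k\in\mathcal K$,

$$|u_a(y)|\preceq\delta,\qquad u_a^k(y)^2\le\mathbb E\,\hat u_a^k(y)^2\preceq\frac{K_k(y)}n.\tag{7}$$

On $B$ we still have $|u_a|\le\beta$ and $\mathbb E(\hat u_a^k)^2\le CK_k$.

**Monomials.** A *monomial* of degree $r\le R$ is an integral

$$I=\int_Aw\,v\,v_1\cdots v_{r-1}\,dy .$$

Here the set $A$ and the bounded function $w$ are known. Each $v_i$ has the form $u_a^k$ or $u_a^k-u_a^{k'}$, and the *leading factor* $v$ has the form $u_a$ or $u_a^k$.

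We estimate each factor from its own subsample, using $\hat\nu_a$ in place of $u_a\,dy$. By (6) and Lemma 2, the resulting estimator $\hat I$ is unbiased and

$$\operatorname{Var}\hat I\le\frac CN\int_A\Big(\prod_ie_i+v^2\sum_i\prod_{l\ne i}e_l\Big)dy,\qquad e_i(y)=\mathbb E\,\hat v_i(y)^2.\tag{8}$$

Sums of $O(\log n)$ monomials are estimated term by term with the same subsamples. The standard deviation of such a sum is at most the sum of the standard deviations.

For $r\ge3$, we will always have $K_k\le Cn^2$ on $A$ for all the indices $k$ involved. Every integrand in the corresponding bias and variance bounds is then $O(n^{2R})$. So $B$ contributes $O(n^{-2}\log n)$ to each integral. The same holds for integrals involving only the $u_a$. We omit these negligible contributions and use (7) as if it held everywhere.

The terms of order one and two are handled by the next statement.

**Proposition 3.** *Suppose that $\eta$ is small enough and that, on the event (4), $U_3+\dots+U_R+\Gamma_R$ has an estimator with conditional mean squared error at most $\varepsilon_n^2$, uniformly on $\mathcal F$. Then there is $\hat T_n$ such that, uniformly on $\mathcal F$,*

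$$\mathbb E_f\Big[\hat T_n-\frac1n\sum_{t=1}^nH(f,Z_t)\Big]^2\le2\varepsilon_n^2+o(1/n).$$

## 5 Proofs

**Proof of Proposition 1.** We have $u_0=g-\bar g$ and $u_a=g(m_a-\bar m_a)$ for $a=1,2$. Therefore

$$T(f)-\int H(\bar f,\cdot)f=\int g\,(m_1-\bar m_1)(m_2-\bar m_2)=\int\frac{u_1u_2}g .$$

It remains to insert

$$\frac1g=\sum_{i=0}^{R-2}\frac{(-u_0)^i}{\bar g^{i+1}}+\frac1g\Big(\frac{-u_0}{\bar g}\Big)^{R-1}.\qquad\square$$

**Proof of Proposition 3.** Put $Q=u_1u_2^\mu+u_2u_1^\mu-u_2^\mu u_1^\mu$. By (5),

$$\|u_1u_2-Q\|_1=\|(u_1-u_1^\mu)(u_2-u_2^\mu)\|_1\le4c_\mu^2=o(n^{-1/2}).\tag{9}$$

We estimate $U_2$ through the three monomials of $\int w_2Q$. By (5), (6) and (8), the variance is at most $CN^{-1}(\|h\|_2^2+\mu/N)=o(1/n)$.

We estimate the first term of (1) by $P_{n'}H(\bar f,\cdot)$, using the last subsample. Since

$$|H(\bar f,\cdot)-H(f,\cdot)|\le2(|u_1|+|u_2|)/\alpha,$$

its error differs from $P_{n'}H(f,\cdot)-T(f)$ by a centered variable of variance $O(\|h\|_2^2/n)=o(1/n)$. Replacing $P_{n'}H(f,\cdot)$ by the average over the full sample costs $\sigma^2(f)(1/n'-1/n)=o(1/n)$ in mean square.

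Add the estimators of the terms of (1) and project the sum onto $[-1,2]$. This interval contains the range of $H$, so the projection cannot increase the distance to $n^{-1}\sum_tH(f,Z_t)$. It also makes the complement of (4) contribute $o(1/n)$. $\square$

**Proof of Theorem 1.** We may assume that $\lambda=1/14+\gamma$ with $0<\gamma\le1/100$. Take $s=1/4$ and $R=4$, so that $k_0=\lceil n^{2/3}\rceil$ and $\|h\|_2^2\preceq n^{-1/3}$.

Put $k_j=2^jk_0$, and let $J$ be the largest integer with $k_0k_J\le n^{12/7-2\gamma}$. Then

$$k_jk_{J-j}=k_0k_J\asymp n^{12/7-2\gamma},\qquad k_J\le n^{22/21}.$$

Set

$$k_*=\lceil n^{5/7-2\gamma}\rceil,\qquad\mathcal K=\{k_0,\dots,k_J,k_*,\mu\},\qquad L=n^{2/7},$$

$$A=\{y:\ K_k(y)\le Lk\ \text{ for all }k\in\mathcal K\}.$$

*Negligible terms.* Markov's inequality gives $|A^c|\preceq1/L$. By (7), the parts of $U_3$ and $U_4$ over $A^c$ are $\preceq\delta^3/L=n^{-1/2-3\gamma}$ in absolute value. Moreover,

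$$|\Gamma_4|\preceq\delta^3\|h\|_2^2\preceq n^{-23/42}.$$

We estimate all these quantities by zero.

*The cubic term.* Let $d_0=u_1^{k_0}$ and $d_j=u_1^{k_j}-u_1^{k_{j-1}}$ for $j\ge1$. By (5), $\|d_j\|_2\preceq k_j^{-1/4}$. Define

$$W=\sum_{j=0}^Jd_j\,u_2^{k_{J-j}} .$$

Then

$$u_1u_2-W=\sum_{j=0}^Jd_j\big(u_2-u_2^{k_{J-j}}\big)+\big(u_1-u_1^{k_J}\big)u_2 .$$

The Cauchy–Schwarz inequality and (5) give $\|u_1u_2-W\|_1\preceq(k_0k_J)^{-1/4}$. With (7), we get

$$\int_A|u_0|\,|u_1u_2-W|\preceq\delta\,n^{-3/7+\gamma/2}=n^{-1/2-\gamma/2}.\tag{10}$$

We estimate $\int_Aw_3u_0W$, which is a sum of $J+1$ monomials with leading factor $u_0$. For the $j$-th one, (7) gives $e_1\preceq K_{k_j}/n$ and $e_2\preceq K_{k_{J-j}}/n$. Thus

$$\int_Ae_1e_2\preceq\frac{Lk_0k_J}{n^2}\le n^{-2\gamma},\qquad
\int_Au_0^2(e_1+e_2)\preceq\frac{\delta^2k_J}n\le n^{-2/21}.\tag{11}$$

By (8), the variance is $\preceq n^{-1-2\gamma}$.

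*The quartic term.* Let $v_*=u_0^{k_*}$ and $e_*=\mathbb E\hat v_*^2$. On $A$, (7) gives

$$v_*^2\le e_*\preceq Lk_*/n\preceq n^{-2\gamma}.$$

We estimate $\int_Aw_4(2u_0v_*W-v_*^2Q)$. The approximation error is read from the identity

$$u_1u_2u_0^2-(2u_0v_*W-v_*^2Q)=u_1u_2(u_0-v_*)^2+2v_*u_0(u_1u_2-W)-v_*^2(u_1u_2-Q).$$

By (5) and (7), the first term on the right has $\mathbb L^1(A)$ norm $\preceq\delta^2k_*^{-1/2}\le n^{-1/2-\gamma}$. By (10) and (9), the other two have norms $\preceq n^{-1/2-3\gamma/2}$ and $\preceq n^{-1/2-2\gamma}$.

For a monomial of $u_0v_*W$, the integrand in (8) is

$$e_*e_1e_2+u_0^2(e_1e_2+e_*e_1+e_*e_2).$$

Its integral is $\preceq n^{-2\gamma}$ by (11), since $e_*\preceq1$ and $u_0^2\preceq1$.

A monomial of $v_*^2Q$ has a leading factor $v\in\{u_1,u_2,u_2^\mu\}$, two factors $v_*$ and one factor $u_a^\mu$. The second moment $e$ attached to the last factor satisfies $e\preceq K_\mu/n$. Hence $e\preceq L$ on $A$ and $\int_Ae\preceq1$. The integral in (8) is therefore

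$$\int_A\big[e_*^2e+v^2(e_*^2+2e_*e)\big]\preceq n^{-4\gamma}+L\|h\|_2^2\preceq n^{-4\gamma}+n^{-1/21}.$$

Altogether, $U_3+U_4+\Gamma_4$ is estimated with mean squared error $\preceq n^{-1-\gamma}$. This is $o(1/n)$ for small $\eta$, and Proposition 3 gives (2). $\square$

**Proof of Theorem 2.** Write $\zeta=\zeta_r$. We have $1/3<\zeta<1$ and $\lambda\le1/2-\zeta<1/6$, so $2\lambda<\zeta$.

*The perturbations.* Let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$, and put

$$\Phi(x)=(1+\psi(x_1))(1+\psi(x_2)),\qquad b(y)=\psi(y)+\psi(2y).$$

The function $b$ takes the values $2,0,-1,-1$ on the four quarters of $[0,1)$. Hence $\int b=0$, $\int b^r>0$ and $\|\Phi b\|_2^2=6$.

Let $f=1+\Phi(x)\xi(y)$ with $\int\xi=0$ and $|\xi|\le1/8$. Then $1/2\le f\le3/2$, $g=1+\xi$ and $\int x_af\,dx=(2+\xi)/4$. This gives property 1 and

$$T(f)=\frac14+\frac1{16}\int\frac{\xi^2}{1+\xi}.\tag{12}$$

For $j\ge j_0$, where $j_0$ is large, put

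$$n_j=2^j,\qquad k_j=\big\lceil n_j^{r/((2s+1)r-1)}\big\rceil,\qquad\delta_j=n_j^{-\lambda}\le1/16 .$$

Choose a power of two $\omega_j$ such that $V_j=k_j\omega_j\delta_j^2$ lies between $j^{-2}k_j^{-2s}/2$ and $j^{-2}k_j^{-2s}$. Then

$$V_j\asymp j^{-2}n_j^{-\zeta},\qquad n_jV_j\asymp j^{-2}k_j^{1-1/r},\qquad k_j=O(n_j^{6/7}).\tag{13}$$

Since $2\lambda<\zeta$, the series $\sum_jk_j\omega_j$ converges. For $j_0$ large, we can therefore choose disjoint intervals of lengths $2k_j\omega_j$ in $[0,1]$. Inside the $j$-th one, choose $k_j$ dyadic intervals of length $\omega_j$, the *cells of level $j$*.

Let $b_{j,i}$ be the copy of $b$ on the $i$-th cell, obtained by an affine change of variable. For a word $\theta\in[0,1]^{k_j}$, put $\xi_{j,\theta}=\delta_j\sum_i\theta_ib_{j,i}$. We consider the densities

$$f=1+\Phi\sum_{j\ge j_0}\xi_{j,\theta^{(j)}}.\tag{14}$$

By (12), $T(f)=1/4+\sum_j\tau_j(\theta^{(j)})$, where

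$$\tau_j(\theta)=\frac{\omega_j}{16}\sum_iG(\delta_j\theta_i),\qquad G(u)=\int_0^1\frac{u^2b^2}{1+ub}.$$

*The ellipsoid.* Level $j$ involves $8k_j$ tensor Haar functions and has squared norm at most $6V_j$. Put the constant function first. Put the functions used by the levels at the even ranks, by increasing level, and all the others at the remaining odd ranks. Since $k_j$ grows geometrically, level $j$ has ranks $O(k_j)$. Thus

$$\sum_ll^{2s}\langle f,p_l\rangle^2\le1+C\sum_jk_j^{2s}V_j\le C'.$$

All the densities (14) therefore lie in an ellipsoid with $c_l=C''l^{-s}$.

*Two priors.* For $\iota\in\{0,1\}$, let the probability $\varpi_\iota$ give mass $2^{1-r}\binom ri$ to each point $i/r$ with $0\le i\le r$ and $i\equiv\iota\pmod2$. For smooth $F$, the mean value theorem for finite differences gives

$$\int F\,d\varpi_0-\int F\,d\varpi_1=2^{1-r}(-1/r)^rF^{(r)}(u)\qquad\text{for some }u\in[0,1].$$

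In particular, the moments of order less than $r$ agree.

Let $\bar\tau_{j,\iota}$ be the mean of $\tau_j$ under $\varpi_\iota^{\otimes k_j}$. Since $G^{(r)}(0)=(-1)^rr!\int b^r\ne0$ and $\delta_j\to0$,

$$\Delta_j:=|\bar\tau_{j,0}-\bar\tau_{j,1}|\asymp k_j\omega_j\delta_j^r\asymp j^{-2}n_j^{-\rho_r}.\tag{15}$$

By (13) and $\rho_r\le1/2$, under either prior,

$$(\operatorname{Var}\tau_j)^{1/2}\le\frac{CV_j}{\sqrt{k_j}}\le\frac{C\sqrt{k_j}}{n_j}=O(n_j^{-4/7})=o(\Delta_j).\tag{16}$$

*The model.* Lemma 3 shows that the two priors cannot be distinguished with $n_j$ observations. Lemma 4 replaces them by uniform laws on two finite sets of words, $\mathcal C_{j,0}$ and $\mathcal C_{j,1}$. These sets are large enough to remain indistinguishable with $n_j$ observations, and small enough to be decoded with a constant multiple of $n_j$ observations.

Let $\mathcal F$ consist of the densities (14) with $\theta^{(j)}\in\mathcal C_j=\mathcal C_{j,0}\cup\mathcal C_{j,1}$ for all $j$.

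*The preliminary estimator.* The cells are disjoint, so the likelihood factorizes over the levels. Suppose that $f\ne f'$ in $\mathcal F$ differ only at level $j$. Lemma 4(c) gives $\|f-f'\|_2^2\ge6V_j/(8r^2)$. Hence $\int\sqrt{ff'}\le1-c'V_j$ for a constant $c'\in(0,1)$.

With $n$ observations from $f$, the likelihood of $f'$ is at least that of $f$ with probability at most $(\int\sqrt{ff'})^n$. Put $D=14/c'$. If $n\ge Dn_j$, maximum likelihood therefore misses $\theta^{(j)}$ with probability at most

$$|\mathcal C_j|\,e^{-c'nV_j}\le e^{7n_jV_j-c'nV_j}\le e^{-c'nV_j/2}\le\exp\big(-c''n^{1-\zeta}/(\log n)^2\big).$$

Let $\hat f_n$ use the maximum likelihood word at each level with $Dn_j\le n$, and the zero word at the other levels. We always have $\|\hat f_n-f\|_\infty\le1$. Outside an event whose probability is smaller than any power of $n$,

$$\|\hat f_n-f\|_\infty\le8\max_{Dn_j>n}\delta_j\le Cn^{-\lambda},\qquad
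\|\hat f_n-f\|_3^3\le C\sum_{Dn_j>n}V_j\delta_j\le Cn^{-\zeta-\lambda}.$$

This proves property 2 and the bound quoted in the Remark.

*The risk.* Define a prior $\Pi$ on $\mathcal F$ as follows. Independently at each level, draw a fair bit $\iota_j$, and then draw $\theta^{(j)}$ uniformly from $\mathcal C_{j,\iota_j}$.

Let $n_{j-1}<n\le n_j$, and condition on all the levels other than $j$. The sample can be generated from $n_j$ observations with density $1+\Phi\xi_{j,\theta^{(j)}}$: keep the first $n$, and redraw those that fall outside the cells of level $j$. This operation does not depend on $\theta^{(j)}$, because each cell has probability $\omega_j$ under every density (14). By Lemma 4(a), any guess of $\iota_j$ is therefore wrong with probability at least $1/2-o(1)$.

Now subtract from $\hat T_n$ the constant $1/4$ and the contributions of the other levels, and select the nearer of $\bar\tau_{j,0}$ and $\bar\tau_{j,1}$. This guess is correct whenever $|\hat T_n-T(f)|<\Delta_j/4$ and $\theta^{(j)}$ satisfies the inequality of Lemma 4(b). Consequently,

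$$\int\mathbb P_f\big(|\hat T_n-T(f)|\ge\Delta_j/4\big)\,\Pi(df)\ge\tfrac12-o(1).$$

By (15), $\int\pi_n\,d\Pi\ge1/2-o(1)$ for a suitable $c>0$. This gives the first inequality of property 3. Fatou's lemma gives $\int\limsup_n\pi_n\,d\Pi\ge1/2$, and hence the second. $\square$

**Proof of Theorem 3.** Take $R\ge3$ with $(R+1)\lambda>1/2$. Then $|\Gamma_R|\preceq\delta^{R+1}$, which is $o(n^{-1/2})$ for small $\eta$. For each $3\le r\le R$, set

$$k=\big\lceil n^{r/((2s+1)r-1)}\big\rceil,\qquad L=\delta^2k^{2s},\qquad A=\{K_k\le Lk\}.$$

Let $\mathcal K$ consist of $k_0$ and these values of $k$. Note that $k^{-2s}\asymp k^{1-1/r}/n\asymp n^{-\zeta_r}$.

By (3) and (4), $\|S_kh\|_q\le Cn^\eta\delta$. Enlarging $B$ without changing the order of its measure, we may therefore add $|u_a^k|\preceq\delta$ to (7).

The part of $U_r$ over $A^c$ is $\preceq\delta^r/L\asymp n^{-\rho_r}$ in absolute value. On $A$, write $u_1u_2u_0^{r-2}=\prod_{i\le r}u_{a_i}$. Replace this product by its first order expansion at the projections,

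$$\sum_iu_{a_i}\prod_{l\ne i}u_{a_l}^k-(r-1)\prod_lu_{a_l}^k .$$

By Taylor's formula, the pointwise error is $\preceq\delta^{r-2}\sum_i(u_{a_i}-u_{a_i}^k)^2$. Its integral is $\preceq\delta^{r-2}k^{-2s}\asymp n^{-\rho_r}$.

We are left with $r+1$ monomials. Each product in (8) has $r-1$ factors, at least one of which is an $e_i$. That factor has integral $\preceq k/n$. Each of the others is $\preceq\delta^2+Lk/n\preceq\delta^2k^{1/r}$ on $A$. So the variance is

$$\preceq\frac k{n^2}\big(\delta^2k^{1/r}\big)^{r-2}=\Big(\delta^{r-2}\,\frac{k^{1-1/r}}n\Big)^2\asymp n^{-2\rho_r}.$$

Sum over $r$, take $\eta$ small and apply Proposition 3. $\square$

**Proof of Proposition 2.** Call $\lambda_0<1/18$ the required exponent. As $s\downarrow1/4$, we have $(6s+3)/(6s+2)\to9/7$. We can therefore choose $s>1/4$ and $\lambda$ such that

$$\rho_3<\frac12,\qquad\lambda>\lambda_0\,\frac{6s+3}{6s+2}.$$

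Use the cells of the proof of Theorem 2 with $r=3$. Since $\omega_j\delta_j^2\asymp j^{-2}n_j^{-(6s+3)/(6s+2)}$,

$$\delta_j\le C(\omega_j\delta_j^2)^{\lambda_0}.\tag{17}$$

*The perturbations.* At level $j$, replace $b$ by a function $b_j$ that differs from $b$ only on two intervals of length $2^{-j^2}$ inside $[1/4,1/2)$. On these intervals, $b_j$ equals $1/(8\delta_j)$ and $-1/(8\delta_j)$. Then $\int b_j=0$, $\|\delta_jb_j\|_\infty=1/8$, and $\|b_j-b\|_q\to0$ for every finite $q$.

The third derivative of the corresponding function $G$ is $-6\int b_j^3(1+ub_j)^{-4}$. It tends to $-6\int b^3$, uniformly for $0\le u\le\delta_j$. So (15), (16) and Lemma 3 remain valid. The last step of the proof of Theorem 2, with the priors $\varpi_\iota^{\otimes k_j}$ in place of the codes, gives the conclusion of Corollary 1 for any model containing all the densities (14).

*The ellipsoid.* Complete $\Phi/2$ to an orthonormal basis of bounded functions of $x$, whose first two elements have the constants in their span. Complete $1$ and the normalized $b_{j,i}$ to an orthonormal basis of bounded functions of $y$. To do so, partition $[0,1]$ into the cells and the remaining set. Apply the Gram–Schmidt process to the centered functions on each part, and then to the functions that are constant on each part.

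In the product basis, give the normalized $\Phi b_{j,i}$ the semi-axis $C_0k_j^{-s}$. Call the other elements $p_1',p_2',\dots$, and give them the semi-axes $C_02^{-l}\|p_l'\|_\infty^{-2}$. After reordering, $c_l\asymp l^{-s}$. For $C_0$ large, the ellipsoid contains all the densities (14).

*The preliminary estimator.* Every density $f\le3/2$ of this ellipsoid can be written as

$$f=f'+\Phi\sum_{j,i}\vartheta_{j,i}b_{j,i},$$

where $f'$ is a series in the $p_l'$ and $\|f'\|_\infty\le C_0$. Because $f$ is bounded, the peaks of $b_j$ force $|\vartheta_{j,i}|\le C\delta_j$.

Estimate $\vartheta_{j,i}$ empirically if $n\omega_j\delta_j^2\ge1$, and by zero otherwise. Fix $q\ge2$. We have $\mathbb E_f|\Phi b_{j,i}|^q\le C_q\omega_j$, and $n\omega_j\ge1$ at the retained levels. By Rosenthal's inequality and (17), the error on each coefficient has $\mathbb L^q(\mathbb P_f)$ norm at most

$$C\min\{\delta_j,(n\omega_j)^{-1/2}\}\le C\delta_j(n\omega_j\delta_j^2)^{-\lambda_0}\le Cn^{-\lambda_0}.$$

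The cells are disjoint and $\sup_j\|b_j\|_q<\infty$. So $f-f'$ is estimated with error $O(n^{-\lambda_0})$ in the norm $(\mathbb E_f\|\cdot\|_q^q)^{1/q}$.

For $f'$, keep the empirical coefficients with $2^l\|p_l'\|_\infty^2\le n^{1/4}$. In the same norm, their errors add up to at most $Cn^{-1/2}\sum_l2^{-l}n^{1/4}=O(n^{-1/4})$. The omitted terms add up to at most $C_0\sum_l2^{-l/2}n^{-1/8}$. Since $q$ is arbitrary, Assumption 3 holds with exponent $\lambda_0$. $\square$

## 6 Technical Results

**Lemma 1 (Choice of $\bar f$).** *In the setting of Section 4, one can build from $O(n/\log n)$ observations a density $\bar f\in\mathcal E$, with $\bar f\le\beta$ and $\bar g\ge\alpha$, such that (4) holds with probability $1-o(1/n)$, uniformly on $\mathcal F$.*

*Proof.* Take $2q+1$ groups of $N_1=\lceil n/\log n\rceil$ observations. For fixed $z$, we have $\Lambda_kf(z)=\mathbb E_f\varphi_z(Z)$, where

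$$\varphi_z=\kappa_k(z)^{-1/2}\sum_{l\le k}p_l(z)p_l,\qquad\mathbb E_f\varphi_z(Z)^2\le\beta .$$

Let $\hat\Lambda_k(z)$ be the median of the group means of $\varphi_z$. If its error exceeds $t\sqrt{\beta/N_1}$, so do the errors of at least $q+1$ means. By Chebyshev's inequality, this has probability at most $2^{2q+1}t^{-2q-2}$. Hence

$$\mathbb E_f|\hat\Lambda_k(z)-\Lambda_kf(z)|^q\le CN_1^{-q/2}.$$

Put $\tilde f=\sqrt{\kappa_{k_0}}\,\hat\Lambda_{k_0}$. Jensen's inequality for the probability $\kappa_{k_0}dz/k_0$ gives

$$\mathbb E_f\|\tilde f-S_{k_0}f\|_2^q\le C(k_0/N_1)^{q/2}.$$

Also $\|f-S_{k_0}f\|_2\le Ck_0^{-s}$ and $k_0/n\asymp k_0^{-2s}$. Define

$$\mathcal D(f')=k_0^s\|f'-\tilde f\|_2+n^\lambda\|f'-\hat f_{N_1}\|_q+\sqrt n\sum_{k\in\mathcal K}\|\Lambda_kf'-\hat\Lambda_k\|_q .$$

By the preceding bounds and Assumption 3, $\mathbb E_f\mathcal D(f)^q$ is at most a power of $\log n$. Since $q\eta\ge2$, we have $\mathcal D(f)\le n^\eta/3$ with probability $1-o(1/n)$.

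Let $\mathcal G$ be the set of densities in $\mathcal E$ obeying the bounds of Assumption 2. The criterion $\mathcal D$ is $\mathbb L^2$-continuous on $\mathcal G$, because $\mathcal G$ is uniformly bounded and $|\Lambda_kh|\le\|h\|_2$. Fix a dense sequence in $\mathcal G$, and let $\bar f$ be its first element with $\mathcal D(\bar f)\le\inf_{\mathcal G}\mathcal D+1$. This choice is measurable. On the event above, the triangle inequality gives, for large $n$,

$$k_0^s\|h\|_2+n^\lambda\|h\|_q+\sqrt n\sum_{k\in\mathcal K}\|\Lambda_kh\|_q\le2\mathcal D(f)+1\le n^\eta.\qquad\square$$

**Lemma 2 (Variance of a monomial).** *The estimator $\hat I$ of Section 4 is unbiased and satisfies (8), whenever the right side of (8) is finite.*

*Proof.* Condition on $\hat v_1,\dots,\hat v_{r-1}$. By (6), the conditional variance of $\hat I$ is at most $(\beta/N)\int_Aw^2\prod_i\hat v_i^2$. By independence, its expectation gives the first term of (8).

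The conditional mean is $I'=\int_Awv\prod_i\hat v_i$, whose expectation is $I$. The Efron–Stein inequality and (6) give

$$\operatorname{Var}I'\le\sum_i\mathbb E\operatorname{Var}\big(I'\mid\hat v_l,\ l\ne i\big)\le\frac\beta N\sum_i\int_Aw^2v^2\prod_{l\ne i}e_l.\qquad\square$$

The last two lemmas use the notation of the proof of Theorem 2. Let $P_\theta$ be the law of $n_j$ observations with density $1+\Phi\xi_{j,\theta}$, and put $\bar P_\iota=\int P_\theta\,\varpi_\iota^{\otimes k_j}(d\theta)$.

**Lemma 3 (Distance between the mixtures).** *The total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero as $j\to\infty$.*

*Proof.* We only use $\int b=0$, $|\delta_j\Phi b|\le1/2$ and $\|\Phi b\|_2^2\le7$, so the proof also covers the functions $b_j$ of Proposition 2.

The allocation of the observations to the cells has a law that does not depend on $\theta$. Given this allocation, the observations outside the cells are uniform, and different cells are independent under $\bar P_\iota$. After rescaling $y$, the $m$ observations of a given cell have density

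$$q_\iota=\int\prod_{t\le m}\big(1+\delta_ju\,\Phi(x_t)b(y_t)\big)\,\varpi_\iota(du).$$

Expand the product. Terms indexed by different subsets of $\{1,\dots,m\}$ are orthogonal, and those of degree less than $r$ cancel in $q_1-q_0$. Moreover, $q_0\ge2^{1-r}$, because $\varpi_0$ has an atom of that mass at zero. Therefore

$$\mathrm{KL}(q_1,q_0)\le\int\frac{(q_1-q_0)^2}{q_0}\le2^{r-1}\sum_{i\ge r}\binom mi(7\delta_j^2)^i .$$

The count $m$ is binomial with parameters $n_j$ and $\omega_j$, so $\mathbb E\binom mi\le(n_j\omega_j)^i/i!$. Summing over the cells and using (13),

$$\mathrm{KL}(\bar P_1,\bar P_0)\le2^{r-1}k_j\sum_{i\ge r}\frac{(7n_jV_j/k_j)^i}{i!}\le Cj^{-2r}.$$

Pinsker's inequality completes the proof. $\square$

**Lemma 4 (Choice of the codes).** *For all large $j$, there are sets $\mathcal C_{j,0},\mathcal C_{j,1}\subset\{0,1/r,\dots,1\}^{k_j}$, whose union has at most $e^{7n_jV_j}$ elements, such that:*

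*(a) the averages of $P_\theta$ over the two sets are at total variation distance $o(1)$;*

*(b) all but a fraction $o(1)$ of the words of $\mathcal C_{j,\iota}$ satisfy $|\tau_j(\theta)-\bar\tau_{j,\iota}|<\Delta_j/4$;*

*(c) any two words of the union differ in at least $k_j/8$ places.*

*Proof.* For each $\iota$, draw $M=\lceil n_je^{6n_jV_j}\rceil$ independent words from $\varpi_\iota^{\otimes k_j}$. By (13), for large $j$,

$$\log(2M)\le7n_jV_j=o(k_j).$$

The density of $P_\theta$ has squared $\mathbb L^2$ norm at most $(1+6V_j)^{n_j}\le e^{6n_jV_j}$. So the expected squared $\mathbb L^2$ distance between the average of the $M$ densities and the density of $\bar P_\iota$ is at most $1/n_j$. The sample space has volume one, so the $\mathbb L^1$ distance tends to zero in probability. Together with Lemma 3, this gives (a) with probability tending to one.

By (16) and Chebyshev's inequality, the expected fraction of words violating the inequality in (b) tends to zero. By Markov's inequality, (b) holds with probability tending to one.

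Finally, every atom of $\varpi_0$ and $\varpi_1$ has mass at most $3/4$. By Hoeffding's inequality, two independent words differ in fewer than $k_j/8$ places with probability at most $e^{-k_j/32}$. Since $(2M)^2e^{-k_j/32}\to0$, the $2M$ words are distinct and satisfy (c) with probability tending to one. Some draw therefore has all three properties. $\square$
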